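\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\def\H{\mathcal{H}}
\def\eps{\varepsilon}

\title[SQF with many queues]{The ``Shortest Queue First'' policy with many queues: a load threshold and a lognormal law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One server attends $N$ queues under the \textit{Shortest Queue First} policy. Arrivals are Poisson, service times have a common continuous distribution with exponential tail decay, and the total load $\varrho$ is less than 1. Queue $\sharp i$ has load $r_i/N$, where the $r_i$ are bounded away from 0, their maximum tends to $R$, and a positive fraction of them lie near $R$. We show that, for large $N$, the policy starts to tell the queues apart at $1-\varrho=N^{-1/2+o(1)}$. In lighter traffic the mean workload is shared in proportion to the loads; in heavier traffic it is carried by the queues with $r_i$ near $R$. If $r_i\to r<R$, $x=N^\gamma$ with $0<\gamma\le1$, and $1-\varrho=O((Nx)^{-1/2})$, the stationary workload $U_i$ obeys the lognormal law
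$$
\log\P(U_i>x)\sim-\frac{\log^2x}{4\log(R/(R-r))},
$$
and the upper bound holds at every load. When $N(1-\varrho)$ has a finite positive limit, the ranked workloads behave as under static priority by increasing load, and their limiting joint Laplace transform is explicit.
\end{abstract}
\maketitle

\section{Introduction}

Consider a server of unit speed and $N$ parallel queues with workloads $U_1,\dots,U_N$. Under the \textit{Shortest Queue First} (SQF) policy, the server works at each instant on the non empty queue with the least workload. The policy was proposed as a way to give priority to light flows without being told which flows are light [\textbf{Bon11}], [\textbf{Car09}].

Guillemin and Simonian computed the stationary distribution for two queues with exponential service times, in the symmetric case [\textbf{Gui13a}] and then in the asymmetric case [\textbf{Gui13b}]. From empty queue probabilities and tail estimates, they argued that SQF acts as a dynamic version of Head of Line (HoL) priority in favour of the lighter flow. With two queues the protection is limited: the decay rate that they find for each queue is the one it would have with the \textit{lowest} priority. For fixed $N$ in heavy traffic, Atar and Cohen [\textbf{Ata19}] proved for a Markovian variant that one randomly selected queue holds nearly all the work. They left the selection probabilities undetermined. The question that motivated the policy therefore remains.

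\begin{problem}
In a stable system shared by many flows, does SQF single out the flows with the largest loads? If so, from which total load on, with what probability of error, and with what distribution of the workloads?
\end{problem}

We answer it for Poisson arrivals and a common continuous service time distribution with exponential tail decay. Queue $\sharp i$ has load $r_i/N$; the $r_i$ are bounded away from 0, their maximum tends to $R$, and a positive fraction of them lie near $R$ (assumptions \textbf{A.1}--\textbf{A.2} below). Let $\varrho<1$ be the total load and let $N\to\infty$.
\begin{itemize}
\item \textbf{Threshold} (Theorem \ref{threshold}). If $1-\varrho\ge N^{-1/2+\eps}$, the mean workload is asymptotically shared in proportion to the loads. If $1-\varrho\le N^{-1/2-\eps}$, all the queues with $r_i\le r<R$ together hold a vanishing share of it.
\item \textbf{Probability of error} (Theorem \ref{main}, the main result). If $r_i\le r<R$ and $x=N^\gamma$ with $0<\gamma\le1$, then, however close $\varrho$ is to 1,
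\begin{equation}
\P(U_i>x)\le e^{-(\kappa(r)+o(1))\log^2x},\qquad \kappa(r)=\frac1{4\log(R/(R-r))}.
\label{kappa}
\end{equation}
Equality holds if $r_i\to r$ and $1-\varrho=O((Nx)^{-1/2})$. The same constant governs the probability that queue $\sharp i$ holds most of the work in heavy traffic.
\item \textbf{Limit distribution} (Theorem \ref{ranks}). The workload outside the $k\le N^{1/2-\eps}$ longest queues agrees, up to $o(N/k)$, with its counterpart under HoL priority by increasing load. If $N(1-\varrho)\to\beta\in(0,\infty)$, the joint Laplace transform of the scaled ranked workloads has an explicit limit.
\end{itemize}

The lognormal form of (\ref{kappa}), in a system with light-tailed inputs, has the following origin. A waiting queue grows at a speed equal to its load. A slow queue that starts to fill at time 0 is thus overtaken, at time $sR/(R-r)$, by fast queues that start at time $s$. It can keep waiting only if most of these are emptied first. The net input must therefore come back near its minimum, without going much below it, at each scale of a geometric sequence. One rare event per geometric scale also produces lognormal decay in [\textbf{Bha19}], where the events are big jumps of a heavy-tailed walk. The main difficulty here is to prove that the waiting queues always include enough fast ones.

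The paper is organised as follows. Section \ref{GR} gives the assumptions and basic estimates. Section \ref{OV} shows how fast queues overtake a slow one. The lognormal law is proved in Section \ref{LQA}, and Section \ref{HOL} deduces the threshold and the relation with the HoL policy. Two technical proofs are deferred to the Appendix.

\section{General results}
\label{GR}

\subsection{Main assumptions}

The queues receive jobs according to independent Poisson processes with rates $\varrho_i=r_i/N$, which may depend on $N$. Service times are i.i.d.\ copies of a variable $\T$ whose law does not depend on $N$. We assume throughout that $\varrho=\sum_i\varrho_i<1$ and that
\begin{itemize}
\item[\textbf{A.1}] $\T$ has no atom, $\E\T=1$, and $\log\P(\T>y)\sim-\mu y$ as $y\to\infty$, for some $\mu\in(0,\infty)$;
\item[\textbf{A.2}] $r_i\ge r_0$ for a constant $r_0>0$, $\max_ir_i\to R<\infty$, and for each $\delta>0$ the set $F_\delta=\{i: r_i\ge R-\delta\}$ satisfies $\liminf|F_\delta|/N>0$.
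\end{itemize}
Assumption \textbf{A.1} covers exponential, gamma and phase-type laws. We set $\sigma^2=\E\T^2$. Limits are taken as $N\to\infty$. Positive constants $c,C$ may depend on fixed parameters, but not on $N$ or on the queue.

Unless stated otherwise, the system is stationary on the whole time axis, and $\H_t$ is its history up to time $t$. By \textbf{A.1}, two non empty queues almost surely never have the same workload. Let $A_i(I)$ be the work brought to queue $\sharp i$ during interval $I$, let $A=\sum_iA_i$, and define the net input $X$ by $X(0)=0$, $X(t)-X(s)=A(s,t]-(t-s)$. For a set $S$ of queues, write $U_S=\sum_{i\in S}U_i$ and $\varrho_S=\sum_{i\in S}\varrho_i$. The total workload $U$ is that of an M/G/1 queue. Let $V_1\ge V_2\ge\cdots$ be the ranked workloads and
$$
Y_k=U-V_1-\dots-V_k.
$$
A non empty queue was \textit{born} when it last became non empty, and its \textit{age} is the time elapsed since then. An \textit{input of rate $v$} is a compound Poisson process with rate $v\le1$ and jumps distributed as $\T$.

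\begin{lemma}
Let $Z$ be an input of rate $v$.

\textbf{a)} For $0<\alpha\le1$ and $z\ge0$,
$$
\P\big(\exists\,t\ge0:\ |Z(0,t]-vt|>\alpha vt+z\big)\le2e^{-c\alpha z}.
$$

\textbf{b)} If $v<1$, then $\P(\exists\,t\ge T: Z(0,t]\ge t-1)\le Ce^{-c(1-v)^2T}$, and the stationary workload $W$ of the queue fed by $Z$ satisfies
$$
\E W=\frac{v\sigma^2}{2(1-v)},\quad \P(W>z)\le2e^{-c(1-v)z},\quad \P(W\le z)\le C(1-v)(1+z).
$$
\label{basic}
\end{lemma}
\begin{proof}
\textbf{a)} Since $\E e^{\theta\T}\le1+\theta+C\theta^2$ for small $|\theta|$, both processes $\exp(\pm\theta(Z(0,t]-vt)-\theta\alpha vt)$ are supermartingales for $\theta=c\alpha$.

\textbf{b)} The two exponential bounds follow from \textbf{a)} with $\alpha=(1-v)/2$, as $W$ is distributed as $\sup_t(Z(0,t]-t)$. The Pollaczek--Khinchine formula gives the mean, and bounds $\P(W\le z)$ by $1-v$ times a renewal function that does not depend on $v$.
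\end{proof}

\subsection{Inputs indexed by rank}

We index arrivals by rank, a device familiar from load balancing. Let $\mathcal C$ be a set of queues with $r_i\ge\underline r$ for $i\in\mathcal C$. Rank its queues by decreasing workload, empty ones by index. Mark each job of queue $\sharp i$, $i\in\mathcal C$, independently with probability $\underline r/r_i$. The $m$-th \textit{rank stream} of $\mathcal C$ consists of the marked jobs that find their queue at rank $m$.

Each rank stream has intensity $\underline r/N$, and the remaining jobs have intensity $\varrho-|\mathcal C|\underline r/N$. Point processes with constant intensities and no common points are independent Poisson processes, with increments independent of the past (Watanabe's theorem, see [\textbf{Bre81}]). All these streams are therefore independent inputs. We use the set of all queues, with $\underline r=r_0$, and the sets $F_\delta$, with $\underline r=R-\delta$.

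Let $A^{(k)}$ be $A$ without the first $k$ rank streams of the set of all queues. It is an input of rate $\varrho-kr_0/N$.

\begin{lemma}
For $1\le k<N$, $Y_k$ is at most the workload of the queue fed by $A^{(k)}$. If $Y_k(s-)=0$ and $Y_k>0$ on $[s,t]$, then $A^{(k)}[s,t]>t-s$.
\label{Yk}
\end{lemma}
\begin{proof}
While $Y_k>0$, the queue in service is not among the $k$ longest, so $Y_k$ decreases at unit speed. A job joining one of the $k$ longest queues leaves $Y_k$ unchanged. Any other job increases it by at most its service time.
\end{proof}

\subsection{Regular arrivals}

Set
$$
\eta=1/\log N,\qquad L=\log^4N,\qquad \Lambda=N^3.
$$
An event is \textit{overwhelming} if its conditional probability given $\H_{-2\Lambda}$ is at least $1-\exp(-c\log^3N)$. Given $\delta\in(0,R)$, let $\G$ be the event that, for every interval $I\subset[-2\Lambda,2\Lambda]$,
\begin{itemize}
\item each $A_i$, and each rank stream of $\{1,\dots,N\}$, $F_\delta$ and $F_{\delta/2}$, satisfies
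\begin{equation}
\big|Z(I)-v|I|\big|\le\eta v|I|+L,
\label{reg}
\end{equation}
where $Z$ denotes the input and $v$ its rate;
\item $A^{(k)}(I)\le|I|$ for each $1\le k<N$ such that $|I|\ge(LN/k)^2$.
\end{itemize}
Lemma \ref{basic}, applied from each integer time, shows that $\G$ is overwhelming. On $\G$, no job arriving in $[-2\Lambda,2\Lambda]$ exceeds $L$.

Let $\G_0$ be the event that $Y_1$, hence every $Y_k$, vanishes somewhere in $[-2\Lambda,-\Lambda]$. If more than $k$ queues have age at least $\tau$ at time $u$, then $Y_k>0$ on $[u-\tau,u]$. By Lemma \ref{Yk}, on $\G\cap\G_0$ and for $|u|\le\Lambda/2$, $0<\tau\le\Lambda/2$,
\begin{equation}
\#\{\text{queues of age}\ge\tau\text{ at time }u\}\le\big\lceil LN/\sqrt\tau\,\big\rceil.
\label{ages}
\end{equation}

\section{Overtaking of a slow queue}
\label{OV}

\subsection{Growth and covering}

We first show that, while many queues of a set stay non empty, the longest of them grow at the full rate of that set.

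\begin{lemma}
Assume $\G$, and let $\mathcal C$ be one of the three sets in its definition. Suppose that more than $k\ge1$ queues of $\mathcal C$ are non empty at each time of $[s,t]\subset[-2\Lambda,2\Lambda]$. Then, at time $t$, at least $\eta k$ queues of $\mathcal C$ have workload at least $(1-2\eta)\underline r(t-s)/N-2L$.
\label{growth}
\end{lemma}
\begin{proof}
Let $v_1\ge\dots\ge v_k$ be the $k$ largest workloads in $\mathcal C$. The queue in service never has one of these ranks, so each $v_m$ is non decreasing on $[s,t]$. Put $j=\lceil\eta k\rceil$, $y=v_j(t)$ and $\Phi=\sum_{m\le k}\min(v_m,y+L)$. A job of a rank stream $m\in[j,k]$ finds a workload at most $y$, so it increases $\Phi$ by its whole service time. There are at least $(1-\eta)k$ such streams, and $\Phi\le k(y+L)$. By (\ref{reg}),
$$
y+L\ge(1-\eta)\big((1-\eta)\underline r(t-s)/N-L\big),
$$
and the claim follows.
\end{proof}

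The next lemma says that slow queues cannot wait in large numbers unless fast queues wait too. Put $\ell=\sqrt{\log N}$, $\Delta=N\ell$, and call $I_m=(m\Delta,(m+1)\Delta]$ a \textit{block}. Let $n_\delta(u)$ be the number of non empty queues of $F_\delta$ at time $u$.

\begin{lemma} (see Proof in Appendix \ref{Acover})

Fix $\delta\in(0,R)$ and $\eps>0$. The following event is overwhelming. For every block $I_m\subset[-\Lambda,\Lambda]$ and every $u\ge(m+2)\Delta$, at most $N^\eps(1+n_\delta(u))$ queues outside $F_\delta$ are non empty at time $u$ and were born in $I_m$.
\label{cover}
\end{lemma}

\subsection{Returns of the net input to its minimum}

\begin{prop}
Fix $\eps,\delta>0$, $0<r<R-\delta$ and $Q>(R-\delta)/(R-\delta-r)$. Let integers $k,K$ and a real $\tau$ satisfy
$$
N^\eps\le k\le K,\qquad \tau\ge N^{1+\eps},\qquad N^2/(K^2\tau)\ge N^{\eps/2},
$$
and set $T=N^\eps(N/k)^2$. There is an event $D_0$, determined by the increments of $X$ on $[0,T]$, with
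\begin{equation}
\P(D_0)\le\exp\Big(-\frac{1-o(1)}{4\log Q}\,\log^2\frac{N^2}{K^2\tau}\Big),
\label{PD}
\end{equation}
and with the following property for large $N$. On $\G\cap\G_0$, for any integer $|b|\le\Lambda/4$, its translate $D_b$ to $[b,b+T]$ occurs whenever both conditions below hold:
\begin{itemize}
\item[(i)] a queue $\sharp i$ with $r_i\le r$ is born in $(b-1,b]$ and stays non empty until $b+T$;
\item[(ii)] $n_\delta(u)>k$ at each time $u\in[b,b+T]$ at which at least $\eta K$ queues have age at least $\tau$.
\end{itemize}
\label{returns}
\end{prop}
\begin{proof}
Take $b=0$, and fix $q$ with $(R-\delta)/(R-\delta-r)<q<Q$. Call $s$ a \textit{drain time} if at most $K$ queues are non empty at $s$. Put $t_0=\tau\log N$.

\textbf{1)} We claim that $[t/q,t]$ contains a drain time whenever $t_0\le t\le T/2$. Suppose it does not. Apply Lemma \ref{growth} to the set of all queues: at each time of $[t/q+C\tau,t]$, at least $\eta K$ queues have workload above $(R+1)\tau/N+L$. By (\ref{reg}) their age is at least $\tau$, so (ii) gives $n_\delta>k$ on that interval.

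Now apply Lemma \ref{growth} to $F_\delta$. Since $(R-\delta)(1-1/q)>r$ and $\tau=o(t)$, at least $\eta k$ queues $\sharp j$ of $F_\delta$ satisfy $U_j(t)\ge r't/N$, for a constant $r'>r$. For such a queue and $u\in[t,T]$, (\ref{reg}) and (i) give
\begin{align*}
U_j(t)+A_j(t,u]&\ge\frac{r't+(1-\eta)(R-\delta)(u-t)}N-L\\
&>\frac{(1+\eta)r(u+1)}N+L\ge U_i(u)>0.
\end{align*}
None of these queues is therefore served in $[t,T]$, and all have age at least $T/2$ at time $T$. Then (\ref{ages}) yields $\eta k\le\lceil\sqrt2\,LN^{-\eps/2}k\rceil$, which is false for large $N$.

\textbf{2)} If $s\in[0,t]$ is a drain time and $t_0\le t\le T$, then
\begin{equation}
X(s)\le X(u)+(R+1)Kt/N\qquad\text{for all }u\in[0,t].
\label{nearmin}
\end{equation}
Indeed, by (\ref{reg}), $(R+1)t/N$ bounds every $A_j(0,t]$, and also bounds $U_i$ on $[0,t]$. For $u\le s$, all the work brought in $(u,s]$ has been served by time $s$, except in at most $K$ queues. This gives (\ref{nearmin}). For $u\ge s$, the server is busy throughout $[s,u]$ and only serves queues no longer than queue $\sharp i$. Of the work present at time $s$, it thus serves at most $(R+1)Kt/N$. Hence $u-s\le A(s,u]+(R+1)Kt/N$, which is (\ref{nearmin}) again.

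\textbf{3)} Let $t_n=Q^nt_0$, and let $n_1$ be the largest $n$ with $t_n\le(N/K)^2$; note that $(N/K)^2\le T/2$. Put $m_n=\inf_{[t_n/q,t_n]}X$. By \textbf{1)} and \textbf{2)}, both $m_{n-1}$ and $m_n$ exceed $\inf_{[0,t_n]}X$ by at most $(R+1)Kt_n/N$. Consequently
$$
D_0=\big\{|m_n-m_{n-1}|\le(R+1)Kt_n/N\ \text{ for }1\le n\le n_1\big\}
$$
occurs. To bound its probability, condition on the increments of $X$ inside the intervals $[t_n/q,t_n]$. Each of the independent increments over the gaps $(t_{n-1},t_n/q]$ must then fall in a given interval of length $2(R+1)Kt_n/N\ge1$. The $n$-th gap has length $(1/q-1/Q)t_n$. The Berry--Esseen theorem therefore gives, whatever the drift of $X$,
$$
\P(D_0)\le\prod_{n=1}^{n_1}\frac{CK\sqrt{t_n}}N\le C^{n_1}Q^{-n_1(n_1-1)/4}.
$$
Since $n_1\log Q\sim\log(N^2/(K^2\tau))$, this proves (\ref{PD}).
\end{proof}

\section{Large queue asymptotics}
\label{LQA}

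We can now state the central result.

\begin{theorem}
Assume \textbf{A.1}--\textbf{A.2}. Let $0<r<R$, $0<\gamma\le1$, and define $\kappa(r)$ by (\ref{kappa}).

\textbf{a)} For any sequence of loads $\varrho<1$, uniformly over the queues with $r_i\le r$,
$$
\P(U_i>N^\gamma)\le\exp\big(-(\kappa(r)-o(1))\,\gamma^2\log^2N\big).
$$

\textbf{b)} If $r_i\to r$ and $1-\varrho=O(N^{-(1+\gamma)/2})$, then
$$
\log\P(U_i>N^\gamma)\sim-\kappa(r)\,\gamma^2\log^2N.
$$

\textbf{c)} If $r_i\to r$ and $1-\varrho=O(1/N)$, then
$$
\log\P\big(U_i>\max(N,U/2)\big)\sim-\kappa(r)\log^2N.
$$
\label{main}
\end{theorem}

As $\kappa$ is continuous, \textbf{a)} gives the upper bounds in \textbf{b)} and \textbf{c)}.

\subsection{The upper bound}

Lemma \ref{cover} treats one block at a time, and a long period contains many blocks. We therefore apply Proposition \ref{returns} twice. The first application shows that old slow queues can only come from a few blocks.

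\begin{proof}[Proof of Theorem \ref{main}.a]
Fix $0<\delta<R-r$, $Q>(R-\delta)/(R-\delta-r)$ and $0<\eps<\gamma/100$. In \textbf{1)} and \textbf{2)}, we work on $\G\cap\G_0$ and on the events of Lemma \ref{cover} for $\delta$ and $\delta/2$.

\textbf{1)} Apply Proposition \ref{returns} with $(\delta/2,R-\delta)$ in place of $(\delta,r)$, any admissible ratio in place of $Q$, and
$$
k_1=\lceil N^{1/2-6\eps}\rceil,\quad K_1=\lceil N^{1/2-\eps}\rceil,\quad \tau_1=N^{1+\eps},
$$
so that $T_1\le N^{1+13\eps}$. To check (ii), suppose that $n_{\delta/2}(u)\le k_1$. The queues with age in $[\tau_1,N^{1+3\eps})$ were born in at most $N^{3\eps}$ blocks. By Lemma \ref{cover} and (\ref{ages}), the number of queues of age at least $\tau_1$ is at most
$$
k_1+N^{4\eps}(1+k_1)+\lceil LN^{1/2-3\eps/2}\rceil<\eta K_1.
$$
So (ii) holds for all $|b|\le\Lambda/4$.

Call such an integer $b$ \textit{bad} if the corresponding event $D_b$ occurs. By (\ref{PD}), this has probability at most $\exp(-c\log^2N)$. Integers at mutual distances at least $T_1$ are bad independently of each other and of $\H_{-2\Lambda}$. The probability that $\lceil\log N\rceil$ such bad integers exist is at most $(\Lambda e^{-c\log^2N})^{\log N}$. On an overwhelming event, which we also assume, the intervals $(b-1,b]$ with $b$ bad thus meet at most $N^{14\eps}$ blocks.

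\textbf{2)} Apply Proposition \ref{returns} again, with $\delta$, $r$, $Q$, $b=0$ and
$$
k_2=\lceil N^{(1-\gamma)/2+\eps}\rceil,\quad K_2=\lceil N^{(1-\gamma)/2+17\eps}\rceil,\quad \tau_2=N^{1+14\eps},
$$
so that $T_2\le N^{1+\gamma-\eps}$. Let $u\in[0,T_2]$ with $n_\delta(u)\le k_2$. By (\ref{ages}), at most one queue has age at least $(LN)^2$. By \textbf{1)}, any other queue outside $F_\delta$ with age at least $\tau_2\ge T_1+1$ was born in $(b-1,b]$ for a bad $b$. By Lemma \ref{cover}, the number of queues of age at least $\tau_2$ is at most
$$
k_2+1+N^{15\eps}(1+k_2)<\eta K_2.
$$
So (ii) holds. Let $\mathcal E$ be the event that queue $\sharp i$ is born in $(-1,0]$ and stays non empty until $T_2$. We have shown that
\begin{equation}
\P(\mathcal E\cap\G_0\mid\H_{-2\Lambda})\le p,\qquad p=\exp\Big(-\frac{(\gamma-48\eps)^2-o(1)}{4\log Q}\log^2N\Big).
\label{p}
\end{equation}

\textbf{3)} It remains to pass to the stationary distribution without losing a factor $1/(1-\varrho)$. Let $\zeta$ be the first positive time at which queue $\sharp i$ is empty. Decomposing according to the integer part of the age, and using stationarity, we obtain
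\begin{equation}
\P(U_i>N^\gamma)\le\P\big(A_i(0,T_2+1]>N^\gamma\big)+\E[\zeta;\mathcal E].
\label{palm}
\end{equation}
The first term is at most $2\exp(-cN^\gamma)$.

Let $n^*$ be the least $n\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ such that $Y_1$ vanishes somewhere in $[-2n,-\Lambda]$ and somewhere in $[\Lambda,2n]$. Put $\mathcal E_n=\mathcal E\cap\{n^*=n\}\in\H_{2n}$. By (\ref{p}), $\P(\mathcal E_\Lambda\mid\H_{-2\Lambda})\le p_\Lambda:=p$. If $n^*=n>\Lambda$, Lemma \ref{Yk} provides an interval $I\subset[-2n,2n]$ with $A^{(1)}(I)>|I|\ge n/2$. In that case $\P(\mathcal E_n\mid\H_{-2n})\le p_n:=Cne^{-cn/N^2}$.

On $\mathcal E_n\cap\{\zeta>2n\}$, queue $\sharp i$ is the only non empty queue at some time of $[\Lambda,2n]$, and it was empty just before its birth. All the work present at time $-2n$ has thus been served by time $2n$. Hence $U(-2n)\le4n$, an event of probability at most $Cn(1-\varrho)$ by Lemma \ref{basic}.b, and $U(2n)\le4n+A(-2n,2n]$. Given $\H_{2n}$, the mean time until the system empties is $U(2n)/(1-\varrho)$. Separating the case $A(-2n,2n]>8n$, we get
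$$
\E[\zeta;\mathcal E_n]\le2np_n+\frac{Cn(1-\varrho)}{1-\varrho}\big(12np_n+e^{-cn}\big).
$$
Summing over $n$ gives $\E[\zeta;\mathcal E]\le C\Lambda^2p+e^{-cN}$. Insert this in (\ref{palm}), and let $\eps,\delta\to0$ and $Q\to R/(R-r)$.
\end{proof}

\subsection{The lower bounds}

We now assume that $r_i\to r$ and $1-\varrho=O(N^{-(1+\gamma)/2})$, and make queue $\sharp i$ grow in steps. Each step ends with a small amount of work left in shorter queues, which keeps the server away from queue $\sharp i$ while the next step begins.

\begin{lemma} (see Proof in Appendix \ref{Awalk})

Fix $\theta,\delta\in(0,1/4)$ and $C_2>0$. Let $N\le t\le N^2$ and $1\le h\le h'=o(\sqrt t)$. Let $\Xi(u)=Z(0,u]-u$, where $Z$ is an input of rate $1-O(t^{-1/2})$. With probability at least $ch/\sqrt t$,
\begin{equation}
\Xi>-h\ \text{ on }[0,\theta t],\quad \Xi>h'\ \text{ on }[\theta t,(1-\delta)t],\quad \Xi(t)<-C_2\sqrt t.
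\label{shape}
\end{equation}
\label{walk}
\end{lemma}

Fix $\delta\in(0,1/4)$. In this subsection, put $y_0=\log^{3/2}N$ and
$$
K=\frac{N^{(1-\gamma)/2}}{\log N},\quad x(y)=\min\Big(\frac{(1-3\delta)y}{R-r},N\Big),\quad C_0=1+\frac{r+1}{R-r},\quad \theta=\frac\delta{2C_0}.
$$
Given a set $J$ of queues with $i\notin J$, a state has \textit{type} $(y,J,h)$ if $U_i=y\ge y_0$, the queues outside $J\cup\{i\}$ have total workload $h\in[1,Kx(y)]$, and none of them exceeds $(1-2\theta)y$.

\begin{prop}
Start from a state of type $(y,J,h)$, and put $x=x(y)$, $t=Nx$. Assume either that $y\le N^\gamma+1$ and $|J|=O(N^{(1-\gamma)/2})$, or that $\gamma=1$ and $J=\emptyset$. With probability at least $ch/\sqrt t$, a state of type $(y',J',Kx)$ is reached at a stopping time $\omega\le t$, without queue $\sharp i$ being served, where
$$
y+(1-2\delta)rx\le y'\le C_0y,\qquad |J'|\le|J|+\frac K{\delta(R-r)}.
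$$
\label{step}
\end{prop}
\begin{proof}
Form $J'$ by adding to $J$ the queues other than $\sharp i$ with workload above $\delta y$. There are at most $Kx/(\delta y)$ new ones. Let $\Theta$ be the total workload of the queues outside $J'\cup\{i\}$, let $Z$ be their input, and put $\Xi(u)=Z(0,u]-u$. The assumptions imply that $Z$ has rate $1-O(t^{-1/2})$, that $Kx=O(\sqrt t/\log N)$, and that $|J'|y=O(\sqrt t)$.

Apply Lemma \ref{basic}.a with $\alpha=\log^{-1/8}N$ and $z=\alpha x$. Except with probability $\exp(-c\log^{5/4}N)$, we have $A_j(0,u]=r_ju/N+o(x)$ uniformly in $j$ and $u\le t$. By Lemma \ref{walk}, this holds together with (\ref{shape}), for $h'=Kx$, with probability at least $ch/\sqrt t$. Assume both.

Let $\omega$ be the first time after $\theta t$ at which $\Theta\le Kx$. Since $\Theta\ge\Xi$ and $\Theta$ has no downward jump, $\omega>(1-\delta)t$ and $\Theta(\omega)=Kx$. Suppose that queue $\sharp i$ is first served at a time $u\le\min(\omega,t)$. Then $U_i(u)=y+ru/N+o(x)$, and there are two cases.
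\begin{itemize}
\item If $u\le\theta t$, the queues outside $J\cup\{i\}$ hold at least $h+\Xi(u)>0$. Each of them holds at most $(1-2\theta)y+Ru/N+o(x)<U_i(u)$.
\item If $u>\theta t$, then $\Theta(u)>0$. Each queue outside $J'\cup\{i\}$ holds at most
\begin{equation}
\delta y+Ru/N+o(x)\le U_i(u)-\delta y.
\label{margin}
\end{equation}
\end{itemize}
In both cases a shorter queue is non empty, a contradiction.

Suppose next that $\omega>t$. The server then spends all of $[0,t]$ on queues other than $\sharp i$. A queue of $J'$ is served only when it is shorter than $U_i\le C_0y$, so it receives at most $Cy$ units of service. Hence $\Theta(t)\le h+\Xi(t)+C|J'|y$, which is negative if $C_2$ is large enough. Thus $\omega\le t$. The bounds on $y'=y+r\omega/N+o(x)$ follow, and (\ref{margin}) at $u=\omega$ shows that the state has the announced type.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.b]
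By Lemma \ref{Yk}, at most one queue is non empty at time 0 with probability at least $r_0/N$. Require that exactly two jobs arrive in $(0,1]$: one larger than $y_0+1$ at queue $\sharp i$, and one of size in $[2,C]$ at another, empty, queue. Altogether this has probability $\exp(-O(\log^{3/2}N))$. At time 1 the state has type $(y,J,h)$ with $|J|\le1$.

Apply Proposition \ref{step} repeatedly until $U_i>N^\gamma+1$. Each step increases $y$ by $cN$, or multiplies it by at least
$$
q=1+(1-2\delta)(1-3\delta)\frac r{R-r}.
$$
There are thus $O(\log N)$ steps, and $|J|$ remains $O(N^{(1-\gamma)/2})$. Step number 0 succeeds with probability at least $c/N$. Step number $n\ge1$ starts with $x\ge c\min(q^n,N)$ and $h\ge Kx/C_0$. It succeeds with conditional probability at least
$$
cK\sqrt{x/N}\ge\frac c{\log N}\min\big(1,\sqrt{q^n/N^\gamma}\big).
$$
As $\sum_{n\ge1}(\gamma\log N-n\log q)^+\le\gamma^2\log^2N/(2\log q)$, the whole scenario has probability at least
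\begin{equation}
\exp\Big(-\frac{\gamma^2+o(1)}{4\log q}\log^2N\Big).
\label{scenario}
\end{equation}
It implies that $U_i>N^\gamma$ at some integer time in $[1,\Lambda]$. By stationarity, (\ref{scenario}) is a lower bound for $\Lambda\P(U_i>N^\gamma)$. Finally, $q\to R/(R-r)$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.c]
Run the same scenario with $\gamma=1$ from the empty system. As $K\to0$, the set $J$ stays empty. Continue until $U_i\ge w:=N\log^{3/2}N$. This takes $O(\log^{3/2}N)$ further steps, each of probability at least $c/\log N$, so the bound (\ref{scenario}) is unchanged.

Restart the clock. Let $U'$ be the workload of the M/G/1 queue fed by $A-A_i$, started from $U-U_i\le N$. Let $\omega$ be the first time at which $U_i\le\max(N,U')$. Before $\omega$, queue $\sharp i$ is the longest, so $U'=U-U_i$ on $[0,\omega]$, and $U_i>\max(N,U/2)$ on $[0,\omega)$.

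Suppose that $U'(\omega)\in(m-1,m]$ for an integer $m\ge w/8$. Then $\omega$ lies in a busy period of $U'$ that exceeds $m-1$, and $U_i$ has not decreased since that period began. Either it is the period in progress at time 0, or it was started by a job that found $U\le m$. By the central limit theorem, $U$ goes from any level below $m$ to 0 within time $m^2$ with probability at least $c$. The mean number of jobs that find $U\le m$ before the system empties is therefore at most $Cm^2$. By Lemma \ref{basic}, each busy period of $U'$ exceeds $m-1$ with conditional probability at most $Ce^{-cm/N}$. Since $U(\omega)\le2\max(N,U'(\omega))$,
$$
\E U(\omega)\le w/4+\sum_{m\ge w/8}Cm^3e^{-cm/N}\le w/2.
$$
Wald's identity now gives $(1-\varrho)\E\omega\ge w/2$. A regeneration cycle of the system has mean length $1/(\varrho(1-\varrho))$. Hence $\P(U_i>\max(N,U/2))$ is at least $\varrho w/2$ times (\ref{scenario}), and we let $\delta\to0$.
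\end{proof}

\begin{remark}
Let the loads be $\varrho p_j$, where $\sum_jp_j=1$, the numbers $Np_j$ satisfy \textbf{A.2}, and $Np_i\to r<R$. Part \textbf{c)} allows $1-\varrho$ to be arbitrarily small, and $\P(U\le2N)\le CN(1-\varrho)$. The lower and upper limits of $\P(U_i>U/2)$, as $\varrho\uparrow1$ with $N$ fixed, are therefore both $\exp(-(\kappa(r)+o(1))\log^2N)$. For the present workload-based rule, this is the counterpart of the selection probability in [\textbf{Ata19}].
\end{remark}

\section{Relation with the HoL policy}
\label{HOL}

\subsection{The threshold}

\begin{theorem}
Assume \textbf{A.1}--\textbf{A.2}, and let $0<\eps<1/4$.

\textbf{a)} If $1-\varrho\ge N^{-1/2+\eps}$, then $\E U_S/\E U=\varrho_S/\varrho+o(1)$, uniformly over all sets $S$ of queues.

\textbf{b)} Let $S=\{i:r_i\le r\}$ with $0<r<R$. For any sequence of loads $\varrho<1$ and for large $N$,
\begin{equation}
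\P(U_S>N^{1/2+\eps})\le e^{-c\log^2N}.
\label{slow}
\end{equation}
If $1-\varrho\le N^{-1/2-\eps}$, then $\E U_S/\E U\to0$.
\label{threshold}
\end{theorem}
\begin{proof}
Put $d=1-\varrho$. We have $\E U\ge c/d$ and $\E U^2\le C/d^2$. An event of probability $o(1)$ thus contributes $o(\E U)$ to the mean of $U$.

\textbf{a)} Let $T=d^{-2}\log^2N=o(N)$. By Lemma \ref{basic}.b, we may restrict attention to the event that the system is empty at some time of $(-T,0]$ and that at most $2T$ jobs arrive in this interval. This event does not depend on which queues the jobs join. Call a queue \textit{multiple} if it receives two or more jobs in $(-T,0]$. We first show that multiple queues hold a mean workload $o(1/d)$.

Let $U^{\le y}$ be the total workload of the queues that hold at most $y$. Each period in which $U^{\le y}>0$ begins at a level at most $y$. During it, no queue above $y$ is served, $U^{\le y}$ decreases at unit speed, and only jobs of size at most $y$ increase it. By the Pollaczek--Khinchine formula, $\E U^{\le y}\le y+C/\E[\T;\T>y]$. Further, for any $0<\theta<\mu$, the multiple queues that receive more than $y$ in $(-T,0]$ receive a mean total of at most
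$$
N\sum_{n\ge2}\frac{(CT/N)^n}{n!}e^{-\theta y}\le\frac{CT^2}Ne^{-\theta y}.
$$
If $d\ge N^{-1/4}$, take $y=0$; then $U^{\le y}=0$ and $T^2/N=o(1/d)$. Otherwise take $y=(1-\eps)\mu^{-1}\log(1/d)$, and $\theta$ such that $e^{-\theta y}=d^{1-2\eps}$. The two bounds become $d^{-1+\eps-o(1)}$ and $O(d^{-1}N^{-\eps}\log^4N)$, and both are $o(1/d)$.

The rest of the workload consists of jobs that are the only ones to join their queue in $(-T,0]$. For such a job, condition on all arrival times and service times, and on the queues joined by all other jobs. Its queue is then chosen among the queues that no other job of $(-T,0]$ joins, with probabilities proportional to the loads. Its residual service time does not depend on this choice. The excluded queues have total load $O(T/N)$, so the job belongs to $S$ with probability $\varrho_S/\varrho+o(1)$.

\textbf{b)} Let $k=\lfloor\sqrt N\rfloor$. We have $U_S\le Y_k+k\max_{i\in S}U_i$. By Lemmas \ref{basic} and \ref{Yk}, $\P(Y_k>N^{1/2+\eps}/2)\le2\exp(-cN^\eps)$. Theorem \ref{main}.a with $\gamma=\eps/2$ then gives (\ref{slow}). Applying (\ref{slow}) with $\eps/2$, we get $\E U_S\le N^{1/2+\eps/2}+o(\E U)$, which proves the last claim.
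\end{proof}

\begin{remark}
The assumption of a common service time distribution cannot simply be dropped. Take $1-\varrho=1/N$ and two classes of $N/2$ queues, with loads in the ratio $1:2$ and exponential service times of means $1$ and $1/40$, respectively. Jobs larger than $y=\frac14\log N$ carry a load at least $cN^{-1/4}$. With probability tending to 1, the system empties during $[-\Lambda,0]$, and $U^{\le y}$ never stays positive there for a time $N^{2/3}$. A queue of the second class can then exceed $y$ only by receiving more than $y$ within a time $N^{2/3}$. This has probability $O(N^{-5})$ per queue and per unit of time. The class with the smaller loads therefore holds nearly all the work.
\label{unequal}
\end{remark}

\subsection{The ranked workloads}

Serve the same arrivals under preemptive HoL priority, a smaller load giving a higher priority. Let $H_k$ be the total workload of the $N-k$ queues with highest priority. When $N(1-\varrho)=O(k)$ and $k=o(N)$, $\E H_k$ is of order $N/k$.

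\begin{theorem}
Assume \textbf{A.1}--\textbf{A.2}.

\textbf{a)} For $0<\eps<1/4$ and any sequence of loads $\varrho<1$, we have $\E|Y_k-H_k|=o(N/k)$, uniformly for $1\le k\le N^{1/2-\eps}$.

\textbf{b)} If $N(1-\varrho)\to\beta\in(0,\infty)$, put $a_k=\beta+kR$. For fixed $n$ and $s_1,\dots,s_n\ge0$,
\begin{equation}
\E\exp\Big(-\sum_{k=1}^n\frac{s_kV_k}N\Big)\longrightarrow\exp\Big(-\int_\beta^\infty\Big[\frac1a-\frac1{\sqrt{a^2+2\sigma^2\varphi(a)}}\Big]\mathrm da\Big),
\label{laplace}
\end{equation}
where $\varphi(a)=\sum_{k=1}^ns_k\min((a-a_{k-1})^+,R)$. Moreover, $\E V_k/N\to\sigma^2R/(2a_{k-1}a_k)$.
\label{ranks}
\end{theorem}
\begin{proof}
\textbf{a)} Fix $\delta\in(0,R/2)$ and put $a^\pm=k(R\pm\delta)/N$. Define
$$
M(a)=\sup_{t\ge0}\big(A(-t,0]-(1+a)t\big),\quad \Gamma=\max_j\sup_{t\ge0}\Big(A_j(-t,0]-\frac{(R+\delta)t}N\Big).
$$
Then $\E M(a)=\varrho\sigma^2/(2(1-\varrho+a))$, and $\E\Gamma=O(\log N)$ by Lemma \ref{basic}.a. Under any policy, the workload at time 0 outside any set of $k$ queues is at least $M(a^+)-k\Gamma$. This bounds both $Y_k$ and $H_k$ from below. We have $k\E\Gamma=o(N/k)$, and $\E M(a^-)-\E M(a^+)\le C\delta N/k$ with $C$ independent of $\delta$. It therefore suffices to show that $\E H_k$ and $\E Y_k$ are at most $\E M(a^-)+o(N/k)$.

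For $H_k$ this is the Pollaczek--Khinchine formula, since the $k$ queues with the largest loads belong to $F_\delta$. For $Y_k$, use Lemma \ref{Yk}, and (\ref{slow}) at integer times. Except with probability $e^{-c\log^2N}$, $Y_1$ vanishes somewhere in $[-\Lambda,0]$, and the queues outside $F_\delta$ hold at most $z=N^{1/2+\eps/2}+1$ throughout $[-\Lambda,0]$. The exceptional event is negligible, because $\E Y_k^2\le CN^2$.

Let $Y'\ge Y_k$ be the workload outside the $k$ longest queues of $F_\delta$. We have $Y'\le z$ whenever $n_\delta\le k$, and this happens at some time of $[-\Lambda,0]$. While $n_\delta>k$, $Y'$ decreases at unit speed and is not changed by the first $k$ rank streams of $F_\delta$. Hence $Y'(0)-z$ is at most the workload of the queue fed by the remaining jobs, which form an input of rate $\varrho-a^-$. That workload has mean at most $\E M(a^-)$, and $z=o(N/k)$.

\textbf{b)} The above proof also gives $\E|Y_k-M(kR/N)|=o(N)$ for fixed $k$, and $Y_0=U=M(0)$. The limit of $\E V_k/N$ follows, as $V_k=Y_{k-1}-Y_k$. By Donsker's theorem, $(A(-N^2t,0]-N^2t)/N$ converges to $\sigma B(t)-\beta t$, where $B$ is a standard Brownian motion. Lemma \ref{basic}.b controls large $t$. The variables $Y_k/N$ thus converge jointly to $\mathcal M(a_k)$, where $\mathcal M(a)=\sup_{t\ge0}(\sigma B(t)-at)$.

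We now use Groeneboom's theorem [\textbf{Gro83}], in the form of [\textbf{Pit12}, Corollary 3]. The lengths $t$ and slopes $a$ of the faces of the least concave majorant of $\sigma B$ form a Poisson process on $(0,\infty)^2$ with intensity
$$
\frac{\mathrm dt}t\,\P\big(\sigma B(t)/t\in\mathrm da\big)=\frac{e^{-a^2t/(2\sigma^2)}}{\sqrt{2\pi\sigma^2t}}\,\mathrm dt\,\mathrm da.
$$
Since $\mathcal M(a_k)$ is the sum of $t(a-a_k)^+$ over the faces, $\sum_ks_kV_k/N$ converges in law to the sum of $t\varphi(a)$ over the faces. The exponential formula for Poisson processes, integrated in $t$, gives (\ref{laplace}).
\end{proof}

\section{Conclusion}

Under \textbf{A.1}--\textbf{A.2}, SQF does what it was designed for once the spare capacity falls below $N^{-1/2}$ by a power of $N$. Without measuring any load, it places the backlog on the flows of nearly maximal load. A flow lighter by any fixed factor reaches a workload $N^\gamma$ with a probability smaller than every power of $N$.

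Three questions are left open. We have not described the critical window $1-\varrho=N^{-1/2+o(1)}$. Lemma \ref{cover} uses the exponential tail of $\T$ and the abundance of fast queues, so it covers neither bounded service times nor a single fast queue among many slow ones. Finally, Remark \ref{unequal} shows that load and job size compete when the service time distributions differ, and we have not located the boundary between the two outcomes.

\section{Appendix}

\subsection{Proof of Lemma \ref{cover}}
\label{Acover}

There are at most $2\Lambda$ blocks, so it suffices to treat $m=0$ by an overwhelming event that depends only on arrivals after time 0. We sort the slow queues into $N^{o(1)}$ arrival patterns, and find for each pattern almost as many fast queues whose input stays above it.

\textbf{1)} \textit{Patterns.} Put $w=R-3\delta/4$. For $j\notin F_\delta$, let $\xi_m=\lceil A_j(I_m)\rceil$ and $z_n=\xi_0+\dots+\xi_n$. Let $\nu$ be the least maximiser of $z_n-w\ell n$ over $n\ge2$, so that
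\begin{equation}
z_{\nu+n}\le z_\nu+w\ell n\qquad\text{for all }n\ge0.
\label{after}
\end{equation}
The \textit{pattern} of queue $\sharp j$ is $\pi=(\xi_0,\dots,\xi_\nu)$.

By Lemma \ref{basic}.a, $\nu$ is finite and $\P(\nu=n)\le2e^{-c\ell(n-2)}$. Since $\ell^2=\log N$, there are constants $C_3,C_4$ such that $\nu\le C_3\ell$ and $z_\nu\le C_4\log N$ with probability at least $1-1/N$. Call such patterns \textit{regular}. Their number is at most $(C_4\log N+2)^{C_3\ell+1}=N^{o(1)}$.

Let $Z,Z_0,Z_1,Z_2$ be independent copies of the work brought in one block by an input of rate $(R-\delta)/N$. A queue outside $F_\delta$ has pattern $\pi$ with probability at most
$$
p_\pi=\P(Z_0+Z_1+Z_2>z_2-3)\prod_{m=3}^\nu\P(Z>\xi_m-1).
$$

\textbf{2)} \textit{Covering.} Say that a queue $\sharp j'$ of $F_{\delta/2}$ \textit{covers} $\pi$ if
\begin{itemize}
\item it receives a job larger than $z_2$ at some time $b'\in I_1$;
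\item $A_{j'}(I_m)\ge\xi_{m+1}$ for $2\le m<\nu$;
\item $A_{j'}(I_\nu\cup\dots\cup I_{\nu+n-1})\ge w\ell n$ for all $n\ge1$.
\end{itemize}
Suppose that queue $\sharp j$ has pattern $\pi$, is non empty at time $u\ge2\Delta$, and was born in $I_0$. If queue $\sharp j'$ covers $\pi$, then (\ref{after}) gives, for $s\in[b',u]\cap I_m$,
$$
A_{j'}[b',s]>z_m\ge A_j(0,s]\ge U_j(s)>0.
$$
Queue $\sharp j'$ is therefore not served in $[b',u]$. Consequently the number $f_\pi$ of queues covering $\pi$ is at most $n_\delta(u)$.

\textbf{3)} \textit{Probability of covering.} Let $\pi$ be regular. The three conditions concern disjoint blocks, so they are independent. The first has probability at least $\P(\T>z_2)/2$. For any $0<\theta<\mu<\theta'$, assumption \textbf{A.1} gives
$$
\P(\T>z_2)\ge ce^{-\theta'z_2},\qquad \P(Z_0+Z_1+Z_2>z_2-3)\le e^{-\theta z_2+C\ell}.
$$
As $z_2\le C_4\log N$ and $\theta'-\theta$ is arbitrarily small, the first probability is at least $N^{-o(1)}$ times the second.

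Next, $A_{j'}(I_m)$ is distributed as $Z$ plus an independent compound Poisson variable of mean at least $\delta\ell/2$. The latter exceeds 1 with probability at least $1/2$. Thus $\P(A_{j'}(I_m)\ge\xi)\ge\P(Z>\xi-1)/2$. The third condition fails with probability at most $\sum_{n\ge1}2e^{-c\ell n}\le1/2$. Since $2^\nu=N^{o(1)}$, each queue of $F_{\delta/2}$ covers $\pi$ with probability at least $N^{-o(1)}p_\pi$, uniformly in $\pi$.

\textbf{4)} \textit{Counting.} A sum of independent indicators with mean $a$ lies in $[a/2-L,2a+L]$, except with probability $2e^{-cL}$. Let $g_\pi$ be the number of queues outside $F_\delta$ with pattern $\pi$. By \textbf{A.2}, the following event is overwhelming: at most $L+2$ queues have an irregular pattern, and for all regular $\pi$,
$$
g_\pi\le2Np_\pi+L,\qquad f_\pi\ge N^{1-o(1)}p_\pi-L.
$$
Then $g_\pi\le N^{o(1)}(1+f_\pi)$. Sum this over the regular patterns of the queues that are non empty at time $u$ and were born in $I_0$, and use \textbf{2)}. This proves the lemma.

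\subsection{Proof of Lemma \ref{walk}}
\label{Awalk}

Delete the jobs larger than $\log^2N$. This changes $\Xi$ on $[0,t]$ with probability at most $e^{-c\log^2N}=o(h/\sqrt t)$. The drift $-d$ of the new process still satisfies $0\le d\le C/\sqrt t$.

Let $b=a\sqrt t$ for a small constant $a$. Let $\omega$ be the exit time of $G=h+\Xi$ from $(0,b)$, so that $G(\omega)\in\{0\}\cup[b,2b]$. Wald's identity gives $\E G(\omega)=h-d\,\E\omega\le h$. On $(0,b)$, the generator applied to the square function is at least $\sigma^2-o(1)-2db\ge1/2$. By Dynkin's formula,
$$
\E\omega\le2\,\E G(\omega)^2\le4b\,\E G(\omega)\le4bh.
$$
For small $a$, it follows that $\E G(\omega)\ge h/2$, and that
$$
\P(G(\omega)\ge b)\ge\frac h{4b},\qquad \P(\omega>\theta t/2)\le\frac{8bh}{\theta t}\le\frac h{8b}.
$$
With probability at least $h/(8b)$, $G$ therefore exits upwards before time $\theta t/2$.

It then suffices that $\Xi-\Xi(\omega)$ stays above $-b/2$ until time $(1-\delta)t$, and is below $-(C_2+2a)\sqrt t$ at time $t$. By Donsker's theorem, this has conditional probability at least $c$, because $\omega/t\in[0,\theta/2]$ and $d\sqrt t\in[0,C]$ range over compact sets. Since $b/2-h>h'$ for large $N$, (\ref{shape}) follows.

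\section{References}

\textbf{[Ata19]} R. Atar, A. Cohen, \textit{Serve the shortest queue and Walsh Brownian motion}, Ann. Appl. Probab. 29, 2019; arXiv:1802.02748

\textbf{[Bha19]} A. Bhattacharya, Z. Palmowski, B. Zwart, \textit{Persistence of heavy-tailed sample averages occurs by infinitely many jumps}, arXiv:1902.09922, 2019

\textbf{[Bon11]} T. Bonald, L. Muscariello, N. Ostallo, \textit{Self-prioritization of audio and video traffic}, IEEE International Conference on Communications, Kyoto, 2011

\textbf{[Bre81]} P. Br\'emaud, \textit{Point Processes and Queues: Martingale Dynamics}, Springer, 1981

\textbf{[Car09]} G. Carofiglio, L. Muscariello, \textit{On the impact of TCP and per-flow scheduling on Internet performance}, arXiv:0908.2721, 2009

\textbf{[Gro83]} P. Groeneboom, \textit{The concave majorant of Brownian motion}, Ann. Probab. 11, 1016--1027, 1983

\textbf{[Gui13a]} F. Guillemin, A. Simonian, \textit{Stationary analysis of the Shortest Queue First service policy}, arXiv:1305.3490, 2013

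\textbf{[Gui13b]} F. Guillemin, A. Simonian, \textit{Stationary analysis of the ``Shortest Queue First'' service policy: the asymmetric case}, arXiv:1305.3496, 2013

\textbf{[Pit12]} J. Pitman, G. Uribe Bravo, \textit{The convex minorant of a L\'evy process}, Ann. Probab. 40, 1636--1674, 2012

\end{document}
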